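\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,urlcolor=black,linkcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Critical dimensions for the admissibility of invariant e-variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider independent studies, each testing two hypotheses that are simple apart from a real location or scale parameter. Under absolute continuity and an exponential moment condition, we determine when the product of their worst-case growth-rate optimal e-variables is admissible for the log-utility. Each study has an order $r_i\in\{1,2,\dots,\infty\}$, read off from conditional cumulants, and the product is admissible if and only if $\sum_i 1/r_i\le 2$. Every order occurs, so Stein's phenomenon can begin in any odd dimension from three on. For identically designed studies, under further smoothness and non-degeneracy conditions, a single e-variable improves on an inadmissible product for all nondecreasing concave utilities. As an application, we test the error scale in a balanced one-way layout with a positive, Lipschitz, log-concave error density. The largest number of groups for which the optimal e-variable is admissible is always $2$, $4$, $8$ or $\infty$, and we identify the error laws in each case.
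\end{abstract}

\section{Introduction}

\citet{stein1956} discovered that sufficiency, invariance and minimaxity together do not protect a procedure from uniform improvement. The usual estimator of a normal mean has all three properties, yet it is inadmissible from dimension three on. This article asks when the same fate befalls optimal e-variables. The critical dimension turns out to depend on the model, and we give a formula for it.

An e-variable is a nonnegative statistic whose mean is at most one throughout the null hypothesis. Its quality is usually measured by its expected logarithm under the alternative, and it is called GROW (growth-rate optimal in the worst case) if it maximizes the smallest such expectation \citep{grunwald2024}. When the nuisance parameter ranges over an amenable group, the likelihood ratio of a maximal invariant is GROW under regularity conditions \citep{perez2024}. Evidence from independent studies is combined by multiplication, and the product of these likelihood ratios is the invariant e-variable of the combined problem.

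Recently, \citet{deroos2025} showed that conditioning an e-variable $E$ on a sufficient statistic gives an e-variable $G$ that is at least as good in two senses: $\E_\theta[f(G)]\ge\E_\theta[f(E)]$ for concave $f$, and $\E_\theta[E/G]\le1$. They used this to find GROW e-variables for a regression variance and a Pareto shape. They then asked for a matching theory of admissibility in problems where sufficiency does not settle matters. Invariant e-variables are a natural test case. They are ratios of integrated likelihoods, so Rao-Blackwellization has nothing left to remove.

We answer the question for the invariant e-variable of any finite collection of independent studies, each of whose hypotheses is simple apart from one location or scale parameter. We assume only absolute continuity and an exponential moment. The \emph{order} $r$ of a study is the index of the first conditional cumulant, given the maximal invariant, whose change from null to alternative depends on the data. The product is admissible exactly when
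\[
\frac1{r_1}+\dots+\frac1{r_K}\le 2,
\]
and otherwise it is strictly improved in the ratio sense at every alternative (Theorem~\ref{thm:product}). This follows from a result for a class of multivariate location problems (Theorem~\ref{thm:main}). For copies of one smooth, non-degenerate study, the improvement can be made to hold for all nondecreasing concave utilities at once (Theorem~\ref{thm:concave}).

High orders arise in ordinary models. Take $K$ pairs of measurements with unknown means and test the error scale. The GROW e-variable first becomes inadmissible at $K=3$ for Gumbel errors, at $K=5$ for Laplace or logistic errors, and at $K=9$ for errors with density proportional to $t/\sinh t$. For normal or hyperbolic secant errors it is always admissible (Theorem~\ref{thm:layout}).

The closest earlier work concerns the power of best invariant tests. \citet{lehmann1953} and \citet{brownfox1974} give admissibility results for one or two translation parameters, and \citet{portnoy1971} show that admissibility can fail with three. These results parallel those of \citet{james1961} and \citet{brown1966} for estimators. Other thresholds are known in particular estimation problems, notably dimension five for the estimation of loss \citep{johnstone1988}. We know of no earlier criterion of the above form, for tests or for e-variables. Admissibility of e-variables has mostly meant the absence of a pointwise improvement \citep[e.g.,][]{clerico2024,ramdas2026}, a property that the e-variables in all our applications have; \citet{chugg2025} study a related notion for post-hoc tests. Our proofs build on the method of \citet{blyth1951} and on the link between inadmissibility and differential inequalities \citep{brown1979}. The anisotropic scaling is familiar from the study of such inequalities \citep{mitidieri2001}.

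\section{An admissibility theorem for invariant e-variables}
\subsection{Preliminaries}

In a \emph{location problem} we observe $(Y,Z)\in\calY\times\R^k$, where $\calY$ is a standard Borel space. The null is $\{P_{0,\mu}\}_{\mu\in\R^k}$ and the alternative is $\{P_{1,\mu}\}_{\mu\in\R^k}$. Under $P_{j,\mu}$,
\[
Y\sim R_j,\qquad Z=\mu+\eps,\qquad \eps\mid Y=y\ \sim\ F_j(y,\cdot).
\]
Thus $Y$ is a maximal invariant and $Z$ is an equivariant estimator of the nuisance parameter. Scale parameters are covered by taking logarithms. We write $R=R_1$ and make the following assumption throughout.

\begin{itemize}
\item[(A)] We have $R\ll R_0$, each $F_1(y,\cdot)$ has a Lebesgue density, and for some $a>0$ the function $M(y)=\sum_{j=0}^1\int e^{a|\eps|}F_j(y,d\eps)$ is $R$-integrable.
\end{itemize}

The \emph{invariant e-variable} is $E=(dR/dR_0)(Y)$. For nonnegative or bounded $H$,
\begin{equation}\label{eq:tilt}
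\E_{0,\mu}[E\,H(Y,Z)]=\iint H(y,\mu+\eps)\,F_0(y,d\eps)\,R(dy).
\end{equation}
In particular $E$ is \emph{exact}: its mean is one under every null distribution. It is also GROW, in the sense that no e-variable $G$ has $\inf_\mu\E_{1,\mu}[\log(G/E)]>0$. This version of the theorem of \citet{perez2024} falls out of Appendix~\ref{app:adm}. Independent location problems with unrelated parameters combine into one location problem, which inherits (A) and whose invariant e-variable is the product of theirs.

We call $E$ \emph{admissible} if every e-variable $G$ for which $\E_{1,\mu}[\log(G/E)]$ is defined and nonnegative for all $\mu$ equals $E$ almost surely under every alternative. By Jensen's inequality, $\E_{1,\mu}[E/G]\le 1$ implies $\E_{1,\mu}[\log(G/E)]\ge0$. An admissible e-variable therefore cannot be improved in the ratio sense either.

For a nonzero multi-index $\alpha$, let $\kappa_{j,\alpha}(y)$ be the cumulant of index $\alpha$ of $F_j(y,\cdot)$, and put
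\[
\Delta_\alpha(y)=\kappa_{1,\alpha}(y)-\kappa_{0,\alpha}(y).
\]
A function of $Y$ is called constant if it is $R$-almost surely constant. When $k=1$, the \emph{order} of the problem is the least $r\ge1$ for which $\Delta_r(Y)$ is not constant. For any $k$, the problem has \emph{infinite order} if every $\Delta_\alpha(Y)$ is constant. Adding a function of $Y$ to $Z$ changes none of the $\Delta_\alpha$.

The multivariate version of the order is as follows. Given positive integers $r_1,\dots,r_k$, write
\[
\wt\alpha=\sum_{i=1}^k\frac{\alpha_i}{r_i},\qquad Q=\sum_{i=1}^k\frac1{r_i},\qquad \rho(z)=1+\sum_{i=1}^k|z_i|^{r_i}.
\]
The problem has \emph{type} $(r_1,\dots,r_k)$ if
\begin{itemize}
\item[(T1)] $\Delta_\alpha(Y)$ equals a constant $c_\alpha$ whenever $0<\wt\alpha<1$;
\item[(T2)] for every $\xi\in\R^k\setminus\{0\}$, the variable $\sum_{\wt\alpha=1}\Delta_\alpha(Y)(\mathrm i\xi)^\alpha/\alpha!$ is not constant.
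\end{itemize}
For instance, type $(1,\dots,1)$ says that the difference between the two conditional means of $\eps$ has a nonsingular covariance matrix.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Consider a location problem of type $(r_1,\dots,r_k)$ satisfying \textnormal{(A)}.
\begin{enumerate}
\item[(i)] If $Q\le2$, then $E$ is admissible.
\item[(ii)] If $Q>2$, then $E$ is inadmissible. More precisely, there are $c>0$ and an exact e-variable $G$ with $E/2\le G\le 3E/2$ such that
\[
\E_{1,\mu}[E/G]\le 1-c\rho(\mu)^{-2}\quad\text{for all }\mu\in\R^k.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:adm} and~\ref{app:inadm}. For (i), we spread a prior over a box with sides $\lambda^{1/r_i}$. Condition (T1) allows a prior on the null to match it up to a relative error $1/\lambda$. The possible gain is then bounded by the volume times the squared error, which is $\lambda^{Q-2}$. For (ii), we perturb $E$ by an antisymmetric comparison with an independent copy of the data. Antisymmetry preserves the null expectation exactly, and the gain is governed by a differential inequality that we solve when $Q>2$.

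Problems of infinite order have no type, but they are easily understood. Write $P_{j,W}=\int P_{j,\mu}\,W(d\mu)$. The matching of priors below extends a Gaussian device of \citet{kiefer1965}, also used by \citet{deroos2025}.

\begin{lemma}\label{lem:bayes}
A location problem satisfying \textnormal{(A)} has infinite order if and only if $E=dP_{1,W_1}/dP_{0,W_0}$ for some probability measures $W_0,W_1$. In that case $E$ is admissible, and $W_1$ can be chosen so that $P_{1,\mu}\ll P_{1,W_1}$ for all $\mu$.
\end{lemma}
\begin{proof}
By \eqref{eq:tilt}, $E$ is this Bayes factor exactly when $W_1*F_1(y,\cdot)=W_0*F_0(y,\cdot)$ for $R$-almost all $y$. If this holds, then near zero the ratio of the characteristic functions of $F_1(y,\cdot)$ and $F_0(y,\cdot)$ does not depend on $y$, so the order is infinite.

Conversely, suppose the order is infinite. Fix $y_0$ in the set of full measure where $M$ is finite and all $\Delta_\alpha$ take their constant values. Set $W_1=N(0,I)*F_0(y_0,\cdot)$ and $W_0=N(0,I)*F_1(y_0,\cdot)$. For $y$ in that set, the two convolutions have exponential moments and the same cumulants, so they agree. They have a positive density, whence $P_{1,\mu}\ll P_{1,W_1}$.

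Now let $G$ be an e-variable with $\E_{1,\mu}[\log(G/E)]\ge0$ for all $\mu$. Under $P_{1,W_1}$ the ratio $G/E$ has mean at most one and nonnegative mean logarithm. Hence it equals one almost surely.
\end{proof}

With one nuisance parameter per study, no non-degeneracy condition is needed.

\begin{theorem}\label{thm:product}
Let $E_1,\dots,E_K$ be the invariant e-variables of independent location problems satisfying \textnormal{(A)}, with unrelated real parameters and orders $r_1,\dots,r_K\in\{1,2,\dots,\infty\}$. Then $E=\prod_iE_i$ is admissible if and only if $\sum_i1/r_i\le2$. When the sum exceeds $2$, some exact e-variable $G$ has $\E_{1,\mu}[E/G]<1$ for all $\mu\in\R^K$.
\end{theorem}
\begin{proof}
Suppose first that all orders are finite. Mixed conditional cumulants vanish by independence, so (T1) holds. The variable in (T2) is a sum of independent terms, and the $i$th is not constant when $\xi_i\ne0$. The combined problem thus has type $(r_1,\dots,r_K)$, and Theorem~\ref{thm:main} applies. If all orders are infinite, Lemma~\ref{lem:bayes} applies.

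In the remaining case, let $(Y,Z)$ collect the studies of finite order and $X'$ the others, whose laws we denote by $P'_{j,\mu'}$. If the sum exceeds $2$, improve the first group and multiply by the remaining $E_i$. Otherwise, take the priors $W_0,W_1$ of Lemma~\ref{lem:bayes} for $X'$. Giving $(Y,X')$ the law $R_j\otimes P'_{j,W_j}$ defines a location problem with the same type as the first group and with invariant e-variable $E$.

Any e-variable $G$ for the original problem is one for the new problem. Appendix~\ref{app:adm} shows that $\log^+(G/E)$ is integrable there for Lebesgue-almost every $\mu$, and that a nonnegative gain for almost every $\mu$ already forces $G=E$. If $G$ has nonnegative gain at all original alternatives, Fubini's theorem therefore gives $G=E$ almost surely under each $P_{1,\mu}\otimes P'_{1,W_1}$. Since $P'_{1,\mu'}\ll P'_{1,W_1}$, we are done.
\end{proof}

For $K$ copies of a study of order $r$, the product is thus admissible if and only if $K\le 2r$. It is admissible for every $K$ if and only if the e-variable being multiplied is a Bayes factor with proper priors.

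\begin{example}
Every finite order $r$ occurs. Let $Y$ be Bernoulli, with different success probabilities in $(0,1)$ under the two hypotheses. Let $F_0(0,\cdot)$, $F_0(1,\cdot)$ and $F_1(0,\cdot)$ be standard normal. Obtain $F_1(1,\cdot)$ by adding to the normal density a small multiple of the $r$th derivative of a smooth, compactly supported probability density. This leaves the first $r-1$ moments unchanged and alters the $r$th. A product of such e-variables first becomes inadmissible with $2r+1$ factors.
\end{example}

\begin{remark}
Just above the threshold the gain may be small, but it accumulates. Improving disjoint blocks of $2r+1$ copies gives a gain in expected logarithm that is linear in $K$ when the $\mu_i$ are bounded.

One block also pays for an arbitrary change in all the other studies. Take $E,G$ from Theorem~\ref{thm:main}(ii) and put $v=c'\rho(Z)^{-2}$ with $0<c'\le1/4$. Then $E/(G-vE)\le E/G+8v$. By \eqref{eq:peetre} below, the right side has mean less than one under every alternative when $c'$ is small. Let $E'$ be the invariant e-variable of further independent studies, and $E''$ any e-variable for them. Then
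\[
(G-vE)E'+vEE''
\]
is an e-variable that strictly improves on $EE'$ in the ratio sense. It is also at least $vEE''$, where $v$ depends neither on $E''$ nor on the number of further studies.
\end{remark}

\subsection{General concave utilities}

Rao-Blackwellization helps whatever the concave utility. In smooth problems our improvement can be given the same property for nondecreasing utilities, at the same threshold.

\begin{theorem}\label{thm:concave}
Consider a location problem with $k=1$ and finite order $r$ satisfying \textnormal{(A)}. Suppose that $\calY$ is a connected open subset of a Euclidean space, $R$ has a positive continuous density, and $M$ is locally bounded. Suppose also that $\ell=\log(dR/dR_0)$ is continuously differentiable and not constant, and that $\Delta_r$ is continuous and not an affine function of $\ell$.

Let $E$ be the invariant e-variable of $K>2r$ independent copies with unrelated parameters. There is an exact e-variable $G$ such that, for all $\mu\in\R^K$ and all nondecreasing concave $f:(0,\infty)\to\R$,
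\[
\E_{1,\mu}[f(G)-f(E)]\ge0\qquad\text{and}\qquad \E_{1,\mu}[E/G]<1 .
\]
The difference $f(G)-f(E)$ is bounded, and its mean is positive if $f$ is strictly increasing.
\end{theorem}

The proof is in Appendix~\ref{app:concave}. The choice $f=\log$ in Theorem~\ref{thm:product} shows that $K>2r$ is necessary. The choice $f(x)=\min(tx,1)$ shows that $G$ is at least as powerful as $E$ at every level $t\in(0,1)$, if one rejects with probability $\min(tG,1)$ in place of $\min(tE,1)$.

\section{Applications}
\subsection{Testing the error scale in a one-way layout}

Consider the linear model of \citet{neyman1948} with general errors,
\[
X_{ij}=\mu_i+\sigma e_{ij},\qquad i=1,\dots,K,\quad j=1,\dots,n,
\]
where $n\ge2$ and the $e_{ij}$ are i.i.d.\ with a known density $p$. We test $\sigma=\sigma_0$ against $\sigma=\sigma_1\neq\sigma_0$ with $\mu\in\R^K$ unknown. The invariant e-variable $E$ is the likelihood ratio of the residuals.

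Call $p$ \emph{generalized hyperbolic secant} with index $\gamma>0$ if, up to location and scale, its moment generating function is $(\cos t)^{-\gamma}$ \citep{harkness1968}. The indices $1$ and $2$ correspond to densities proportional to $1/\cosh t$ and $t/\sinh t$. Both are log-concave.

\begin{theorem}\label{thm:layout}
Let $p$ be positive, Lipschitz and log-concave. Then $E$ is admissible if and only if $K\le K^*$, where
\[
K^*=\begin{cases}
\infty&\text{if $p$ is normal},\\
\infty&\text{if $n=2$ and $p$ is generalized hyperbolic secant with $\gamma=1$},\\
8&\text{if $n=2$ and $p$ is generalized hyperbolic secant with $\gamma\ne1$},\\
4&\text{if $n=2$ and $p$ is any other density symmetric about a point},\\
2&\text{in all remaining cases}.
\end{cases}
\]
If $p$ is symmetric about a point and $K>K^*$, the conclusion of Theorem~\ref{thm:concave} holds.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:product} we need the order $r$ of a single group. Let $Z$ be its mean and $Y$ its residual vector, which lies in the hyperplane $\sum_jy_j=0$. When $\sigma=1$, the conditional density of $\eps$ at $t$ is proportional to $\prod_jp(t+y_j)$. Write $\kappa_m(y)$ for its cumulants and $\bar p$ for the density of $Y$. Appendix~\ref{app:reg} verifies (A) and shows that $M$ is locally bounded, that all $\kappa_m$ and $\bar p$ are $C^1$, and that they are $C^2$ when $n=2$. By scaling,
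\begin{equation}\label{eq:scaling}
\Delta_m(y)=\sigma_1^m\kappa_m(y/\sigma_1)-\sigma_0^m\kappa_m(y/\sigma_0).
\end{equation}
If $\Delta_m$ is constant, then $u=\kappa_m-\kappa_m(0)$ satisfies $u(y)=q^{-m}u(qy)$ with $q=\min(\sigma_0/\sigma_1,\sigma_1/\sigma_0)$. If moreover $\kappa_m$ is $C^m$, iteration and a Taylor expansion at zero show that $u$ is a homogeneous polynomial of degree $m$. Below, $\Lambda$ is the cumulant generating function of $p$ near zero.

\emph{The first cumulant.} The function $\kappa_1$ is permutation symmetric, and a symmetric linear function on the hyperplane vanishes. Hence $r\ge2$ forces $\kappa_1$ to be constant. Now $\sum_jt_je_j$ is a function of the residuals whenever $\sum_jt_j=0$. Computing $\E[(\sum_je_j)\exp(\sum_jt_je_j)]$ shows that $\sum_j\Lambda'(t_j)$ is constant for such $t$ near zero. For $n\ge3$, differentiation gives $\Lambda''(s)=\Lambda''(-s-t)$ for small $s,t$, so $p$ is normal; this is the argument of \citet{kagan1965}. For $n=2$ it gives $\Lambda''(t)=\Lambda''(-t)$, so $p$ is symmetric about its mean. Thus $r=1$ in the last case of the theorem. For normal errors, $\eps$ is independent of $Y$ and $r=\infty$.

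\emph{The second cumulant.} Let $n=2$ and let $p$ be symmetric, without loss of generality about zero. All odd conditional cumulants vanish. Put $S=e_1+e_2$ and $D=e_1-e_2$. If $r\ge3$, then $\E[S^2\mid D]=b_0+b_1D^2$ with $b_0>0$, and $b_1\ge0$ because $D$ is unbounded. The joint cumulant generating function of $(S,D)$ is $\Lambda(s+t)+\Lambda(s-t)$. Multiplying by $e^{tD}$ and taking expectations therefore yields
\[
2(1-b_1)\Lambda''(t)=b_0+4b_1\Lambda'(t)^2,\qquad \Lambda'(0)=0,
\]
an equation of the kind studied by \citet{laha1960}. At $t=0$ it shows that $b_1<1$. If $b_1=0$, then $p$ is normal. Otherwise $\Lambda'(t)=\gamma c\tan(ct)$ for some $\gamma,c>0$, and $p$ is generalized hyperbolic secant. All other symmetric densities have $r=2$.

\emph{The fourth cumulant.} Let $m_\gamma(t)=(\cos t)^{-\gamma}$ be the moment generating function of $p$. Then
\[
\E[e^{sS+tD}]=(\cos^2t-\sin^2s)^{-\gamma}
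=m_{2\gamma}(t)+\gamma\, m_{2\gamma+2}(t)\sin^2s+\frac{\gamma(\gamma+1)}2m_{2\gamma+4}(t)\sin^4s+O(s^6).
\]
Use the identity $m_b''+b^2m_b=b(b+1)m_{b+2}$ and the expansion $\sin^2s=s^2-s^4/3+O(s^6)$. Comparing coefficients, uniqueness of Laplace transforms gives $\E[S^2\mid D]=A$ and $\E[S^4\mid D]=3AB-4A$, where
\[
A=\frac{D^2+4\gamma^2}{2\gamma+1},\qquad B=\frac{D^2+4(\gamma+1)^2}{2\gamma+3}.
\]
By \eqref{eq:scaling}, $\Delta_2$ is constant. The fourth conditional cumulant of $S$ is
\[
3AB-4A-3A^2=\frac{32\gamma^3(\gamma+2)+16\gamma(1-\gamma)D^2-6D^4}{(2\gamma+1)^2(2\gamma+3)}.
\]
The quartic term cancels in \eqref{eq:scaling}, while the quadratic term is multiplied by $\sigma_1^2-\sigma_0^2$. So $r=4$ when $\gamma\ne1$.

When $\gamma=1$, take $p(t)\propto1/\cosh t$ and identify the residual vector $(y,-y)$ with $y$. For $y\neq0$,
\[
p(t+y)p(t-y)\ \propto\ \frac{\tanh(t+y)-\tanh(t-y)}{\sinh 2y}.
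\]
At scale $\sigma$, the conditional law of $\eps$ is therefore the uniform law on $[-|y|,|y|]$ convolved with the density proportional to $\cosh^{-2}(t/\sigma)$. The first factor does not involve $\sigma$ and the second does not involve $y$. Hence $r=\infty$.

\emph{Concave utilities.} Let $p$ be symmetric about zero. Up to a constant, $\ell(y)=\log\bar p(y/\sigma_1)-\log\bar p(y/\sigma_0)$. This is $C^1$, and it is not constant because $R\ne R_0$. It remains to exclude an affine relation between $\Delta_r$ and $\ell$, whose slope would have to be nonzero. If $r=1$, then $\Delta_1$ is odd and $\ell$ is even. If $r=2$, then $\Delta_2''(0)=0$ by \eqref{eq:scaling}, whereas $\ell''(0)\ne0$ because $\bar p'(0)=0$ and $\bar p''(0)$ is a negative multiple of $\int(p')^2$. If $r=4$, then $\Delta_4$ is quadratic and $\ell(y)=O(1+|y|)$. Indeed, $\log\bar p$ is even and concave, and its slope is bounded since otherwise $D$ would have an entire moment generating function.
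\end{proof}

\subsection{Regression, Pareto and t-test e-variables}

The two GROW e-variables derived by \citet{deroos2025} have infinite order. For the variance in Gaussian regression, take $Z=\hat\beta$ and let $Y$ be the residual vector. For the Pareto shape, take $Z=\log X_{(1)}$ and $Y=(X_j/X_{(1)})_j$. In both cases $\eps$ and $Y$ are independent under each hypothesis. By Lemma~\ref{lem:bayes}, these e-variables and all their products over independent studies are admissible, whatever the number of regression coefficients. Theorem~\ref{thm:layout} shows how special this is. With at least three groups of three observations, every non-normal error law covered by that theorem destroys admissibility.

For the t-test of effect size $0$ against a fixed $\delta\neq0$, take $Z=\log\|X\|$ and $Y=X/\|X\|$. The conditional density of $\eps$ under the alternative is proportional to $\exp(n\eps-e^{2\eps}/2+\delta e^\eps\sum_jy_j)$, and the null has $\delta=0$. Condition (A) holds because $\sum_jy_j$ is bounded. The conditional mean is strictly monotone in $\sum_jy_j$ under the alternative and constant under the null. So $r=1$, and with unrelated variances we recover the classical threshold $K\le2$.

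\section{Discussion}

For the problems in Theorems~\ref{thm:main} and~\ref{thm:product}, the log and ratio comparisons lead to the same verdict on the invariant e-variable. Under the conditions of Theorem~\ref{thm:concave}, so does the comparison by all nondecreasing concave utilities. The improvements use the estimates $Z_i$, so there is no conflict with optimality properties of the product among functions of the e-values alone \citep{vovk2021}.

Our results concern fixed samples and hypotheses that are simple apart from the nuisance parameter. They make no claim about optional stopping. Two extensions seem especially interesting: (i) multivariate location problems that have neither a type nor infinite order, and (ii) noncommutative groups, such as the location-scale group.

{\small
\begin{thebibliography}{99}
\bibitem[Blyth(1951)]{blyth1951} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42, 1951.
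\bibitem[Brown(1966)]{brown1966} L.~D. Brown. On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.}, 37:1087--1136, 1966.
\bibitem[Brown(1979)]{brown1979} L.~D. Brown. A heuristic method for determining admissibility of estimators, with applications. \emph{Ann. Statist.}, 7:960--994, 1979.
\bibitem[Brown and Fox(1974)]{brownfox1974} L.~D. Brown and M.~Fox. Admissibility in statistical problems involving a location or scale parameter. \emph{Ann. Statist.}, 2:807--814, 1974.
\bibitem[Chugg et~al.(2025)]{chugg2025} B.~Chugg, T.~Lardy, A.~Ramdas, and P.~Gr\"unwald. On admissibility in post-hoc hypothesis testing. arXiv:2508.00770, 2025.
\bibitem[Clerico(2024)]{clerico2024} E.~Clerico. On the optimality of coin-betting for mean estimation. arXiv:2412.02640, 2024.
\bibitem[de~Roos et~al.(2025)]{deroos2025} D.~de Roos, B.~Chugg, P.~Gr\"unwald, and A.~Ramdas. Rao-Blackwellized e-variables. arXiv:2512.16759, 2025.
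\bibitem[Gr\"unwald et~al.(2024)]{grunwald2024} P.~Gr\"unwald, R.~de Heide, and W.~Koolen. Safe testing. \emph{J. R. Stat. Soc. B}, 86:1091--1128, 2024.
\bibitem[Harkness and Harkness(1968)]{harkness1968} W.~L. Harkness and M.~L. Harkness. Generalized hyperbolic secant distributions. \emph{J. Amer. Statist. Assoc.}, 63:329--337, 1968.
\bibitem[James and Stein(1961)]{james1961} W.~James and C.~Stein. Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.}, 1:361--379, 1961.
\bibitem[Johnstone(1988)]{johnstone1988} I.~Johnstone. On inadmissibility of some unbiased estimates of loss. \emph{Statistical Decision Theory and Related Topics IV}, 1:361--379, 1988.
\bibitem[Kagan et~al.(1965)]{kagan1965} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao. On a characterization of the normal law based on a property of the sample average. \emph{Sankhy\=a A}, 27:405--406, 1965.
\bibitem[Kiefer and Schwartz(1965)]{kiefer1965} J.~Kiefer and R.~Schwartz. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.}, 36:747--770, 1965.
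\bibitem[Laha and Lukacs(1960)]{laha1960} R.~G. Laha and E.~Lukacs. On a problem connected with quadratic regression. \emph{Biometrika}, 47:335--343, 1960.
\bibitem[Lehmann and Stein(1953)]{lehmann1953} E.~L. Lehmann and C.~Stein. The admissibility of certain invariant statistical tests involving a translation parameter. \emph{Ann. Math. Statist.}, 24:473--479, 1953.
\bibitem[Mitidieri and Pohozaev(2001)]{mitidieri2001} E.~Mitidieri and S.~I. Pohozaev. A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. \emph{Proc. Steklov Inst. Math.}, 234, 2001.
\bibitem[Neyman and Scott(1948)]{neyman1948} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.
\bibitem[P\'erez-Ortiz et~al.(2024)]{perez2024} M.~F. P\'erez-Ortiz, T.~Lardy, R.~de Heide, and P.~Gr\"unwald. E-statistics, group invariance and anytime-valid testing. \emph{Ann. Statist.}, 52:1410--1432, 2024.
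\bibitem[Portnoy and Stein(1971)]{portnoy1971} S.~Portnoy and C.~Stein. Inadmissibility of the best invariant test in three or more dimensions. \emph{Ann. Math. Statist.}, 42:799--801, 1971.
\bibitem[Ramdas(2026)]{ramdas2026} A.~Ramdas. Truthful and admissible principal--agent testing with nuisance parameters. arXiv:2610.41283, 2026.
\bibitem[Stein(1956)]{stein1956} C.~Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.}, 1:197--206, 1956.
\bibitem[Vovk and Wang(2021)]{vovk2021} V.~Vovk and R.~Wang. E-values: calibration, combination and applications. \emph{Ann. Statist.}, 49:1736--1754, 2021.
\end{thebibliography}
}

\appendix

\section*{Appendix}
Appendix~\ref{app:pde} solves the differential inequality behind our improvements, and Appendix~\ref{app:proofs} completes the proofs of the theorems. Positive constants $c,C$ may change from line to line. They never depend on $y$, $z$ or $\mu$, nor on $\lambda$ until it has been fixed. We put $\bar r=\max_ir_i$ and $\delta_\lambda z=(\lambda^{1/r_i}z_i)_i$, so that $\delta_\lambda$ has determinant $\lambda^Q$. We often use
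\begin{equation}\label{eq:peetre}
\rho(z+v)^{-1}\le 2^{\bar r}\rho(v)\,\rho(z)^{-1},\qquad z,v\in\R^k .
\end{equation}

\section{A differential inequality}\label{app:pde}

\begin{lemma}\label{lem:field}
Let $Q>2$. Let $D_\beta$ be finitely many real linear combinations of the monomials with $\wt\alpha=1$, such that $A(\xi)=\sum_\beta|D_\beta(\mathrm i\xi)|^2>0$ for all real $\xi\ne0$. Then there is a smooth real vector field $g=(g_\beta)$ on $\R^k$ with
\[
\sum_\beta D_\beta(\partial)g_\beta\ge\rho^{-2},\qquad |g|\le C\rho^{-1},\qquad |\partial^\alpha g|\le C_\alpha\rho^{-2}\quad\text{for }\wt\alpha\ge1 .
\]
\end{lemma}
\begin{proof}
Write $N=\rho-1$, so that $N(\delta_sz)=sN(z)$. For $x\ge0$ and $0<b<b'$,
\begin{equation}\label{eq:elem}
\int_1^\infty s^{-b}(1+x/s)^{-b'}\,\frac{ds}s\le C_{b,b'}(1+x)^{-b}.
\end{equation}
This is clear for $x\le1$, and follows from the substitution $s=xu$ for $x>1$.

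The polynomial $A$ is even and satisfies $A(\delta_s\xi)=s^2A(\xi)$, so $A\ge cN^2$. Let $\varphi(z)=e^{-|z|^2}$. For $t\ge0$, let $u_t$ be the real function with Fourier transform $e^{-tA}\hat\varphi$. With $s=\sqrt{1+t}$, we have $u_t(z)=s^{-Q}U_t(\delta_s^{-1}z)$, where
\[
\hat U_t(\xi)=e^{-tA(\xi)/(1+t)}\,\hat\varphi(\delta_s^{-1}\xi).
\]
These functions form a bounded subset of the Schwartz space: the second factor provides the decay for $t\le1$, and the first for $t\ge1$. Hence, for every $m$,
\[
|\partial^\alpha u_t(z)|\le C_{\alpha,m}\,s^{-Q-\wt\alpha}(1+N(z)/s)^{-m}.
\]
Put $\psi_\beta=\int_0^\infty D_\beta(-\partial)u_t\,dt$. Since $dt=2s\,ds$, the bound \eqref{eq:elem} gives $|\partial^\alpha\psi_\beta|\le C_\alpha\rho^{1-Q-\wt\alpha}$. The operator $\sum_\beta D_\beta(\partial)D_\beta(-\partial)$ has symbol $A$, so
\[
\sum_\beta D_\beta(\partial)\psi_\beta=-\int_0^\infty\partial_tu_t\,dt=\varphi .
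\]
Finally, set $g(z)=\int_1^\infty s^{-1}\psi(\delta_s^{-1}z)\,ds/s$. The bound on $g$ follows from \eqref{eq:elem} with $(b,b')=(1,Q-1)$, and the bounds on its derivatives follow with $(b,b')=(2,Q)$. Both choices require $Q>2$. Since $\varphi(\delta_s^{-1}z)\ge e^{-k}$ for $s\ge\rho(z)$,
\[
\sum_\beta D_\beta(\partial)g_\beta(z)=\int_1^\infty s^{-2}\varphi(\delta_s^{-1}z)\,\frac{ds}s\ge\frac{e^{-k}}2\rho(z)^{-2}.
\]
Multiplying $g$ by a constant finishes the proof.
\end{proof}

\section{Omitted proofs}\label{app:proofs}
\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:main}(i)}{Proof of Theorem 1(i)}}\label{app:adm}

\emph{Matching priors.} Let $\omega(z)=\exp(1-\sqrt{1+|z|^2})$ and $w(z)=\omega(\delta_\lambda^{-1}z)$. For large $\lambda$,
\[
|\partial^\alpha w|\le C_\alpha\lambda^{-\wt\alpha}w,\qquad w(z+v)\le e^{a|v|/6}w(z),\qquad \int w=C\lambda^Q .
\]
Let $b_\alpha$ be the coefficient of $t^\alpha$ in $\exp\bigl(\sum_{0<\wt\beta<1}c_\beta t^\beta/\beta!\bigr)$, and define
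\[
w_1=w,\qquad w_0=\sum_{\wt\beta<1}b_\beta(-\partial)^\beta w,\qquad \pi_j(y,z)=\int w_j(z-\eps)\,F_j(y,d\eps).
\]
As $b_0=1$, we have $w/2\le w_0\le2w$ for large $\lambda$. Also $\pi_j\to1$ pointwise as $\lambda\to\infty$. With $B=M^{1/3}$, Jensen's inequality gives
\begin{equation}\label{eq:sandwich}
\frac{w(z)}{2B(y)}\le\pi_j(y,z)\le2B(y)w(z).
\end{equation}

Let $m_{j,\alpha}(y)$ denote the moments of $F_j(y,\cdot)$. Exponentiating the cumulant series and using (T1), for $R$-almost every $y$ we have
\[
\frac{m_{1,\alpha}(y)}{\alpha!}=\sum_{\beta+\gamma=\alpha}b_\beta\frac{m_{0,\gamma}(y)}{\gamma!},\qquad\wt\alpha<1 .
\]
Expand $w_j(z-\eps)$ in $\eps$ to total degree $\bar r$ and integrate. By the last display, every term $\partial^\alpha w(z)$ with $\wt\alpha<1$ cancels in $\pi_1-\pi_0$. All other terms, including the remainders, involve only derivatives with $\wt\alpha\ge1$. Since $(1+|\eps|)^{\bar r+1}e^{a|\eps|/6}\le Ce^{a|\eps|/3}$, we obtain $|\pi_1-\pi_0|\le C\lambda^{-1}Bw$.

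Write $q=\pi_1-\pi_0$, $\pi=\min(\pi_0,\pi_1)$ and $\nu=R\otimes\mathrm{Leb}$. Because $B^3=M$ is integrable,
\begin{equation}\label{eq:chi}
\int\frac{q^2}\pi\,d\nu+\int q^2\,d\nu\le C\lambda^{-2}\int w= C'\lambda^{Q-2}.
\end{equation}

\emph{The comparison.} Let $G$ be any e-variable and put $H=G/E$, which is defined $\nu$-almost everywhere. Integrating \eqref{eq:tilt} against $w_0(\mu)\,d\mu$ gives $\int\pi_0(H-1)\,d\nu\le0$. Moreover, $\pi_1\log^+H\le\pi_1^2/\pi_0+\pi_0H$, which is integrable by \eqref{eq:sandwich}. Thus $\E_{1,\mu}[\log^+H]<\infty$ for almost every $\mu$, and
\[
\int\pi_1\log H\,d\nu=\int w(\mu)\,\E_{1,\mu}[\log H]\,d\mu .
\]
Define $T=\log H$ where $H\ge1$ and $T=H-1$ elsewhere. Then $J:=H-1-\log H\ge T^2/2$. The expression $\pi_0(H-1)-\pi_1\log H$ equals $\pi_0J-qT$ on the first set and $\pi_1J-qT$ on the second. Therefore
\begin{equation}\label{eq:pointwise}
\pi_0(H-1)-\pi_1\log H\ \ge\ \frac{\pi T^2}2-qT\ \ge\ \frac{\pi T^2}4-\frac{q^2}\pi .
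\end{equation}

Now suppose that $Q\le2$ and that $\E_{1,\mu}[\log H]\ge0$ for almost every $\mu$. The left side of \eqref{eq:pointwise} then has a nonpositive integral. By \eqref{eq:chi}, $\int\pi T^2\,d\nu$ is bounded in $\lambda$, so $T\in L^2(\nu)$ by Fatou's lemma. The functions $q$ are bounded in $L^2(\nu)$ and tend to zero pointwise, hence also weakly. Using Fatou's lemma again with the first inequality in \eqref{eq:pointwise},
\[
\int T^2\,d\nu\le\liminf_{\lambda\to\infty}\int\pi T^2\,d\nu\le2\lim_{\lambda\to\infty}\int qT\,d\nu=0 .
\]
So $H=1$ $\nu$-almost everywhere. By (A), every $P_{1,\mu}$ is absolutely continuous with respect to $\nu$, which proves admissibility. \qed

This argument did not use (T2), and (T1) is vacuous when all $r_i=1$. For that choice, \eqref{eq:chi} and \eqref{eq:pointwise} bound the $w$-weighted average gain of any e-variable over $E$ by $C\lambda^{-2}$. Hence $E$ is GROW in every location problem satisfying (A).

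\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:main}(ii)}{Proof of Theorem 1(ii)}}\label{app:inadm}

Let $d(y)=(\Delta_\alpha(y)/\alpha!)_{\wt\alpha=1}$. Since $|d|\le CM^{1/2}$, this vector has a covariance matrix under $R$. Let $V$ be its range and $\Pi$ the orthogonal projection onto $V$. For $L>0$, let $\calY_L$ be the set of $y$ at which $M(y)\le L$, the identities in (T1) hold, and $d(y)-\int d\,dR\in V$. Then $R(\calY_L)\to1$ as $L\to\infty$. We state the main step in a form that also serves for Theorem~\ref{thm:concave}.

\begin{lemma}\label{lem:perturb}
Assume \textnormal{(A)}, \textnormal{(T1)}, \textnormal{(T2)} and $Q>2$. Let $\tilde R$ be a probability measure on $\calY_L$ under which the covariance matrix $\Sigma$ of $d$ satisfies $v^\top\Sigma v\ge|v|^2/L$ for $v\in V$. There is a function $h$ with $|h(y,z)|\le C/\rho(z)$ on $\calY_L\times\R^k$ such that, for all $\mu$,
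\[
\iint h(y,\mu+\eps)F_0(y,d\eps)\tilde R(dy)=0,\qquad
\iint h(y,\mu+\eps)F_1(y,d\eps)\tilde R(dy)\ge c\rho(\mu)^{-2}.
\]
The constants depend on $\tilde R$ only through $L$, and $h$ depends measurably on $\tilde R$.
\end{lemma}
\begin{proof}
Put $D_\beta(t)=\sum_{\wt\alpha=1}\Pi_{\beta\alpha}t^\alpha$. If all $D_\beta(\mathrm i\xi)$ vanish, then the real and imaginary parts of $((\mathrm i\xi)^\alpha)_\alpha$ are orthogonal to $V$. The variable in (T2) is then constant, so $\xi=0$. Lemma~\ref{lem:field} therefore supplies a field $g$. For $\lambda\ge1$, write $g^\lambda=g\circ\delta_\lambda^{-1}$ and $\rho_\lambda=\rho\circ\delta_\lambda^{-1}$.

Let $b(y)=\Sigma^+(d(y)-\int d\,d\tilde R)$, where $\Sigma^+$ is the pseudoinverse. This function is bounded on $\calY_L$ in terms of $L$. Define
\[
h(y,z)=\iint\bigl(b(y)-b(y')\bigr)^\top g^\lambda(z+\eps')\,F_0(y',d\eps')\,\tilde R(dy').
\]
By \eqref{eq:peetre}, $|h|\le C/\rho_\lambda$. The first integral in the lemma vanishes because its integrand is antisymmetric in the i.i.d.\ pairs $(y,\eps)$ and $(y',\eps')$.

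The second integral equals $\E[(b(Y)-b(Y'))^\top g^\lambda(\mu+\zeta)]$. Here $Y,Y'$ are independent with law $\tilde R$, and given them, $\zeta$ has law $F_1(Y,\cdot)*F_0(Y',\cdot)$. The conditional cumulants of $\zeta$ are
\[
\Delta_\alpha(Y)+\kappa_{0,\alpha}(Y)+\kappa_{0,\alpha}(Y').
\]
A moment is the corresponding cumulant plus a polynomial in cumulants of smaller index. By (T1), $\E[\zeta^\alpha\mid Y,Y']$ is thus symmetric in $(Y,Y')$ when $\wt\alpha<1$. When $\wt\alpha=1$, it is $\Delta_\alpha(Y)$ plus a symmetric function. As $\Sigma^+\Sigma=\Pi$,
\[
\E\Bigl[\bigl(b_\beta(Y)-b_\beta(Y')\bigr)\frac{\zeta^\alpha}{\alpha!}\Bigr]=
\begin{cases}0,&\wt\alpha<1,\\ \Pi_{\beta\alpha},&\wt\alpha=1.\end{cases}
\]
Expand $g^\lambda(\mu+\zeta)$ in $\zeta$ to total degree $\bar r$. The terms with $\wt\alpha\le1$ contribute
\[
\sum_\beta D_\beta(\partial)g_\beta^\lambda(\mu)\ge\lambda^{-1}\rho_\lambda(\mu)^{-2}.
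\]
Every other term, and the remainder, involves derivatives with $\wt\alpha\ge1+\tau$, where $\tau=1/(r_1\cdots r_k)$. For these, Lemma~\ref{lem:field} and \eqref{eq:peetre} give
\[
|\partial^\alpha g^\lambda(\mu+t\zeta)|\le C\lambda^{-1-\tau}\rho(\zeta)^2\rho_\lambda(\mu)^{-2},\qquad0\le t\le1 .
\]
The moments of $\zeta$ are bounded in terms of $L$, so these terms total at most $C\lambda^{-1-\tau}\rho_\lambda(\mu)^{-2}$ in absolute value. Fix $\lambda$ with $C\lambda^{-\tau}\le1/2$. The lemma follows because $\rho/\lambda\le\rho_\lambda\le\rho$, and measurability is clear from the formula for $h$.
\end{proof}

The covariance of $d$ under $R(\cdot\mid\calY_L)$ converges to its covariance under $R$. So Lemma~\ref{lem:perturb} applies to $\tilde R=R(\cdot\mid\calY_L)$ for large $L$. Extend $h$ by zero and set $G=E\,(1+\eta h(Y,Z))$, with $\eta>0$ so small that $|\eta h|\le1/2$. By \eqref{eq:tilt}, $G$ is an exact e-variable. By \eqref{eq:peetre}, $\E_{1,\mu}[h^2]\le C\rho(\mu)^{-2}$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
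\begin{equation}\label{eq:ratio}
\E_{1,\mu}[E/G]\le1-(c\eta-C\eta^2)\rho(\mu)^{-2}.
\end{equation}
A small enough $\eta$ completes the proof. \qed

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:concave}}{Proof of Theorem 3}}\label{app:concave}

We apply Lemma~\ref{lem:perturb} within level sets of $E$. The combined problem has type $(r,\dots,r)$. Dropping the vanishing mixed cumulants, we have $d(y)=(\Delta_r(y_i)/r!)_{i\le K}$ and $V=\R^K$. Also $\log E=\sum_i\ell(y_i)$.

\emph{A level set on which $d$ varies in every direction.} There are $y_1,y_2,y_1',y_2'\in\calY$ with
\[
\ell(y_1)+\ell(y_2)=\ell(y_1')+\ell(y_2'),\qquad \Delta_r(y_1)+\Delta_r(y_2)\ne\Delta_r(y_1')+\Delta_r(y_2').
\]
Otherwise $\Delta_r=\phi\circ\ell$, where $\phi(s)+\phi(t)=2\phi((s+t)/2)$ on the interval $\ell(\calY)$. The function $\phi$ is bounded on the image under $\ell$ of any compact path, hence on a nondegenerate interval. It would then be affine, contrary to assumption.

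Pick $y_*$ with $\nabla\ell(y_*)\ne0$. Since $K\ge3$, the points $(y_1,y_2,y_*,\dots,y_*)$ and $(y_1',y_2',y_*,\dots,y_*)$ are regular points of $E$ on a common level set. Let $\mathcal N$ be the set of all regular points on that level set. The linear span of $d(\mathcal N)-d(\mathcal N)$ is invariant under permutations of the coordinates, and contains a vector with nonzero coordinate sum. At one of our two points, $d$ has two unequal coordinates. Transposing them shows that the span contains a difference of two standard basis vectors, and hence all such differences. The span is therefore $\R^K$.

Choose $K+1$ points of $\mathcal N$ with affinely independent values of $d$. By the inverse function theorem, they have small, disjoint, relatively compact neighbourhoods, each diffeomorphic to $I$ times a ball with $E$ as first coordinate. Here $I=(x_0,x_0+l)$ is a common interval with $x_0>0$, and the Jacobians are bounded above and below. Let $U$ be the union of these neighbourhoods.

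Under the alternative, the law of $E$ restricted to any one neighbourhood has a density on $I$ that is bounded above and away from zero. Let $\tilde R_x$ be the conditional law of $Y$ given $Y\in U$ and $E=x$. It gives each neighbourhood a probability bounded away from zero. If the neighbourhoods are small enough, the covariance of $d$ under $\tilde R_x$ is thus uniformly positive definite. As $M$ is bounded on $U$, Lemma~\ref{lem:perturb} applies to $\tilde R_x$ for almost all $x\in I$ with a common $L$. Call the resulting functions $h_x$.

\emph{The e-variable.} Put $h(y,z)=h_{E(y)}(y,z)$ for $y\in U$, with $h=0$ off $U$ and on the null set where this is undefined. With $W=E-x_0$ and $|\eta h|\le1/2$, define
\[
G=E+\eta Wh(Y,Z).
\]
On $U$, both $E$ and $G$ lie in $[x_0,x_0+2l]$, and elsewhere they agree. Conditioning on $E$ in \eqref{eq:tilt} shows that $G$ is an exact e-variable. Conditioning on $E$ under the alternative gives $\E_{1,\mu}[Wh/E]\ge c\rho(\mu)^{-2}$, so \eqref{eq:ratio} holds again.

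On $[x_0,x_0+2l]$, a nondecreasing concave $f$ can be written as $f(x_0)+\int\min(x-x_0,s)\,m(ds)$. Here $m$ is a finite measure on $(0,2l]$, and it is nonzero if $f$ is strictly increasing. It therefore suffices to show that, for one $\eta$ and all $\mu$ and $s\in(0,2l]$,
\[
\Gamma:=\E_{1,\mu}\bigl[\ind_U\{\min(W+\eta Wh,s)-\min(W,s)\}\bigr]>0 .
\]
We use the inequality
\[
\min(W+u,s)-\min(W,s)\ge u\ind\{W<s\}-|u|\ind\{|W-s|\le|u|\},\qquad u=\eta Wh .
\]
By Lemma~\ref{lem:perturb} and the lower bound on the density of $W$, the first term has mean at least $c\eta s^2\rho(\mu)^{-2}$.

On the event in the second term, $|W-s|\le W/2$, so $W\le2s$. By \eqref{eq:peetre}, it follows that $|u|\le t\rho(\eps)$ there, where $t=C\eta s/\rho(\mu)$. The conditional third moment of $\rho(\eps)$ is bounded on $U$. Hence $\E[\rho(\eps)\ind\{\rho(\eps)\ge v\}\mid Y]\le C\min(1,v^{-2})$ on $U$. By the upper bound on the density of $W$, the second term has mean at most
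\[
Ct\int_\R\min\Bigl(1,\frac{t^2}{(x-s)^2}\Bigr)dx=4Ct^2 .
\]
Altogether $\Gamma\ge(c\eta-C\eta^2)s^2\rho(\mu)^{-2}$, which is positive for small $\eta$. \qed

\subsection{Regularity in the one-way layout}\label{app:reg}

The absolute continuity conditions in (A) hold because $p>0$. Let $t_0$ be a mode of $p$, take $\sigma=1$, and put $T=|t_0|+\max_j|y_j|$. For $t\ge T$ and $s>0$, log-concavity gives
\[
\prod_j\frac{p(t+s+y_j)}{p(t+y_j)}\le\frac{p(t_0+s)}{p(t_0)}\le Ce^{-cs}.
\]
So the conditional probability of $\{\eps>T+s\}$ is at most $Ce^{-cs}$, and the left tail is treated in the same way. After rescaling, $M(y)\le C\exp(a\max_j|y_j|)$ for small $a$. This bound is locally bounded, and it is $R$-integrable for small $a$ because the errors have exponential tails.

For smoothness, consider $\int t^m\prod_jp(t+y_j)\,dt$. After the shift $t\mapsto t-y_1$, it is a combination, with coefficients polynomial in $y_1$, of the integrals
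\[
\int t^{m'}p(t)\prod_{j\ge2}p(t+y_j-y_1)\,dt,\qquad m'\le m .
\]
The derivative $p'$ is bounded, and $\int|t|^{m'}|p'(t)|\,dt<\infty$ for every $m'$ by unimodality and integration by parts. We may therefore differentiate once under the integral. The result is continuous because translation is continuous in $L^1$. When $n=2$, each integral is a convolution of two functions with square-integrable derivatives, so it is $C^2$. The integral with $m=0$ is positive and proportional to $\bar p$, and the claims about $\bar p$ and the $\kappa_m$ follow. \qed

\end{document}
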